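# Quantile Regression with Interval Data at All Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on linear quantile regression coefficients with interval or missing outcomes are derived one quantile rank at a time, although the model is usually stated for every rank. This paper finds the identification set when a single latent outcome must fit the model at all ranks. A coefficient vector belongs to this set exactly when it lies on a monotone curve that is short in a length determined by the data. In location-scale models we find the optimal curve, and for missing outcomes we obtain the set in closed form. With normal errors and random nonresponse, the usual worst-case bounds for median regression are sharp if and only if the nonresponse rate is at most about 34.2%. They diverge as the rate approaches 50%, while the sharp slope bounds stay finite. In general, convexity fails completely: every nonempty compact set is the identification set for some interval data.

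**Keywords:** Partial Identification, Random Sets, Quantile Regression Process, Nonresponse.

**JEL Code:** C21.

## 1 Introduction

Survey respondents report income or willingness to pay with varying precision. Some give a number, some give a range, and some decline to answer. Each response is an interval that contains the outcome of interest.

Beresteanu and Sasaki (2017, henceforth BS) study quantile regression for such data. In the linear case, their model says that $x'\theta(\tau)$ is the conditional $\tau$-th quantile of the latent outcome for every $\tau\in(0,1)$. They describe an identification set $\Theta_0(\tau)$ by two conditional moment inequalities and show that it is convex. Their definition allows a different selection from the intervals at each rank, and so uses linearity at one rank only. There is, however, only one latent outcome. We ask what is identified when the same selection must satisfy the model at all ranks, and we call the resulting set $\Theta_\infty(\tau)$.

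Section 2 characterizes $\Theta_\infty(\tau)$ by a shortest-path problem in the parameter space. Section 3 solves this problem for location-scale data in any dimension. For missing outcomes, the solution gives a closed form and a necessary and sufficient condition for the usual bounds to be sharp. Section 4 shows that $\Theta_\infty(\tau)$ can be any nonempty compact set. The appendix shows that when nonresponse varies with the covariates, the gain over $\Theta_0(\tau)$ can be an arbitrarily large factor even at small nonresponse rates.

**Literature:** Our results connect two lines of work. The first bounds quantile regressions with incomplete outcomes. Manski (2003) gives worst-case quantile bounds, and Khan, Ponomareva and Tamer (2011) and BS give sharp sets for a linear model at one rank. Chandrasekhar et al. (2012) and Kline and Santos (2013) treat many ranks, but bound linear approximations rank by rank. Fankhauser and Peled (2026) give sharp sets for finitely many continuous conditional moment restrictions, allowing interval covariates as well.

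The second line shows that pointwise bounds on a distribution function are not jointly sharp; see Beresteanu, Molchanov and Molinari (2012) and Molinari (2020, Section 2). Blundell et al. (2007) and Stoye (2010) use this fact to bound interquantile ranges. Our Lemma 2.1 is an instance of these results and of the framework of Chesher and Rosen (2017), and we claim no novelty for it. It tests a given coefficient function. Our contribution is to determine the values at one rank of all the functions that pass the test, which to our knowledge has not been done.

Three other precedents are relevant. The length in Section 2 extends the integrated envelope of Kitagawa (2008), which corresponds to missing outcomes and zero slopes. Hausman et al. (2021) use linearity at all ranks for identification under additive measurement error. The digit encoding in Section 4 comes from work on Kolmogorov's superposition theorem (see Schmidt-Hieber, 2021).

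**Notations and definitions:** A selection of a random closed set $Y$ is a random element $y\in Y$ a.s., possibly defined on an extension of the probability space. The variable $U$ is uniform on $(0,1)$ and independent of $x$. We use the theorem of Artstein (1983): a probability measure $\mu$ on $\mathbb R^d$ is the law of a selection of a nonempty random closed set $Z$ if and only if $\mu(F)\le \mathbf P(Z\cap F\ne\emptyset)$ for every compact $F$.

## 2 Linear Quantile Processes

We maintain the following assumption throughout.

**Assumption 2.1 (Data).** *The pair $(x,Y)$ is observed. The set $Y\subset\mathbb R$ is a nonempty closed interval with possibly infinite endpoints $a\le b$. The support $\mathcal X$ of $x$ is compact and spans $\mathbb R^p$, where $p\ge2$. There is an intercept: some $e\in\mathbb R^p$ satisfies $\xi'e=1$ for all $\xi\in\mathcal X$.*

A path $\theta(\cdot):(0,1)\to\mathbb R^p$ is *admissible* if there is one selection $y$ of $Y$ such that, for every $s\in(0,1)$,
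$$\mathbf P(y<x'\theta(s)\mid x)\le s\le \mathbf P(y\le x'\theta(s)\mid x)\quad\text{a.s.}\tag{2.1}$$
The two sets to be compared are
$$\Theta_\infty(\tau)=\{\theta(\tau):\theta(\cdot)\text{ is admissible}\},$$
$$\Theta_0(\tau)=\{\theta:\mathbf P(b<x'\theta\mid x)\le\tau\le\mathbf P(a\le x'\theta\mid x)\text{ a.s.}\}.$$
The second is the set of BS, written so as to allow atoms. Clearly $\Theta_\infty(\tau)\subset\Theta_0(\tau)$. Requiring equality in (2.1), as BS do, can only make $\Theta_\infty(\tau)$ smaller.

Write $\alpha\preceq\beta$ if $\xi'\alpha\le\xi'\beta$ for all $\xi\in\mathcal X$. Monotonicity of paths refers to this partial order. Adjoin two points $\pm\infty$ with $\xi'(\pm\infty)=\pm\infty$, and set $\theta(0)=-\infty$ and $\theta(1)=+\infty$. Define
$$D(\alpha,\beta)=\operatorname{ess\,sup}\ \mathbf P\big(Y\subset(x'\alpha,x'\beta)\mid x\big).$$
By Fatou's lemma, $D$ is lower semicontinuous in its finite arguments.

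**Lemma 2.1.** *A path is admissible if and only if it is nondecreasing and*
$$D(\theta(s),\theta(t))\le t-s\qquad\text{for all }0\le s<t\le1.\tag{2.2}$$
*In that case, the selection can be chosen so that $(x,y)$ has the law of $(x,x'\theta(U))$.*

**Proof.** An $s$-th quantile never exceeds a $t$-th quantile when $s<t$, and the open interval between them has probability at most $t-s$. Since $y\in Y$, this proves necessity.

For sufficiency, let $\mu_\xi$ be the law of $\xi'\theta(U)$. For almost every $\xi$, the conditional inequalities in (2.2) hold at $x=\xi$ for all rational $s<t$. Fix such a $\xi$ and a closed interval $I$ with possibly infinite endpoints $c\le d$. We have $I\subset(\xi'\theta(s),\xi'\theta(t))$ whenever $s<\mu_\xi((-\infty,c))$ or $s=0$, and $t>\mu_\xi((-\infty,d])$ or $t=1$. Taking limits gives
$$\mathbf P(Y\subset I\mid x=\xi)\le\mu_\xi(I).$$
This inequality extends to open intervals by increasing limits, and then to all open sets because $Y$ is connected. Take complements and integrate over $\xi$. Artstein's theorem, applied to $\{x\}\times Y$, yields a selection with the stated law. It satisfies (2.1) because the path is nondecreasing. ∎

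The set $\Theta_0(\tau)$ uses (2.2) only for $(s,t)=(0,\tau)$ and $(\tau,1)$. We account for the remaining inequalities through a length.

Let $\bar\xi=E[x]$. Since $\bar\xi'\delta>0$ for every nonzero $\delta\succeq0$, the norm of such a $\delta$ is at most a constant times $\bar\xi'\delta$. A *curve* $\Gamma$ is the image of a nondecreasing map $\gamma:\mathbb R\to\mathbb R^p$ with $\bar\xi'\gamma(r)=r$. Such a map is Lipschitz. Every nondecreasing path lies on a curve: close its range, fill the gaps with segments, and continue past any endpoint in the direction $\pm e$.

For $\alpha\preceq\beta$ in $\Gamma\cup\{\pm\infty\}$, define
$$L_\Gamma(\alpha,\beta)=\sup\sum_{i=1}^nD(\beta_{i-1},\beta_i),$$
where the supremum is over partitions $\alpha=\beta_0\preceq\dots\preceq\beta_n=\beta$ along $\Gamma$. Call $\Gamma$ *tight* if $L_\Gamma(-\infty,\gamma(-r))$ and $L_\Gamma(\gamma(r),+\infty)$ tend to zero as $r\to\infty$.

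**Theorem 2.1 (Sharpness).** *A curve $\Gamma$ through $\theta$ carries an admissible path with $\theta(\tau)=\theta$ if and only if it is tight and*
$$L_\Gamma(-\infty,\theta)\le\tau,\qquad L_\Gamma(\theta,+\infty)\le1-\tau,\qquad L_\Gamma(-\infty,+\infty)\le1.\tag{2.3}$$
*Hence $\theta\in\Theta_\infty(\tau)$ if and only if some tight curve through $\theta$ satisfies (2.3).*

**Proof.** Suppose that $\Gamma$ carries such a path. By the last claim of Lemma 2.1, $D(\alpha,\beta)$ is at most the probability that $\theta(U)$ lies strictly between $\alpha$ and $\beta$ on $\Gamma$. These events are disjoint across the cells of a partition, so the same bound holds for $L_\Gamma(\alpha,\beta)$. Tightness and (2.3) follow.

Conversely, let $\gamma(r_0)=\theta$ and $\gamma(\pm\infty)=\pm\infty$. Define $H(-\infty)=0$, $H(+\infty)=1$, and
$$H(r)=\begin{cases}L_\Gamma(-\infty,\gamma(r))&r<r_0,\\ \tau&r=r_0,\\ 1-L_\Gamma(\gamma(r),+\infty)&r>r_0.\end{cases}$$
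Concatenating partitions and using (2.3) gives
$$D(\gamma(r_1),\gamma(r_2))\le H(r_2)-H(r_1)\qquad\text{for }-\infty\le r_1<r_2\le+\infty.$$
Thus $H$ is nondecreasing, and by tightness its limits are $0$ and $1$. Put $\rho(\tau)=r_0$, and $\rho(s)=\inf\{r:H(r)\ge s\}$ for other $s\in(0,1)$. The path $\theta(s)=\gamma(\rho(s))$ is finite and nondecreasing.

If $\rho(s)=\rho(t)$, then (2.2) is trivial. Otherwise, for $\rho(s)<r_1<r_2<\rho(t)$ we have $H(r_2)-H(r_1)\le t-s$. Let $r_1\downarrow\rho(s)$ and $r_2\uparrow\rho(t)$, keeping $r_1=-\infty$ if $s=0$ and $r_2=+\infty$ if $t=1$. Lower semicontinuity gives (2.2). ∎

For a questionnaire with a fixed list of brackets and no nonresponse, the other ranks add only the requirement that quantiles do not cross.

**Theorem 2.2 (Convexity).** *Suppose that $\mathbf P(a<\tilde a,\ \tilde b<b)=0$, where $(\tilde a,\tilde b)$ is a conditionally independent copy of $(a,b)$ given $x$. Then a path is admissible if and only if it is nondecreasing and $\theta(s)\in\Theta_0(s)$ for all $s$. In particular, $\Theta_\infty(\tau)$ is convex.*

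**Proof.** We need only derive (2.2) for $0<s<t<1$. Condition on $x$, and put $c=x'\theta(s)$ and $d=x'\theta(t)$. If $\{a>c,\,b<d\}$ has positive probability, then $\{a\le c,\,b\ge d\}$ is null by hypothesis. In that case,
$$\mathbf P(a>c,\,b<d\mid x)=\mathbf P(b<d\mid x)-\mathbf P(a\le c\mid x)\le t-s.$$
Each $\Theta_0(s)$ is convex because it confines $x'\theta$ to an interval, and convex combinations preserve monotonicity. ∎

The hypothesis fails when exact answers occur inside other respondents' intervals, as they do under nonresponse.

## 3 Location-Scale Models

We now solve the optimization over curves for a benchmark class of data.

**Assumption 3.1 (Location-Scale Data).** *The set $\mathcal X$ is convex, and $Y=x'\beta_0+(x'\sigma)W$, where $\xi'\sigma>0$ on $\mathcal X$ and the random interval $W$ is independent of $x$.*

This assumption concerns only the observed distribution. The selections that define $\Theta_\infty(\tau)$ need not follow a location-scale model.

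### 3.1 The Optimal Curve

For a candidate $\theta$, let
$$m=\min_{\xi\in\mathcal X}\frac{\xi'(\theta-\beta_0)}{\xi'\sigma},\qquad M=\max_{\xi\in\mathcal X}\frac{\xi'(\theta-\beta_0)}{\xi'\sigma}.$$
Let $\Gamma_\theta$ be the polygonal curve that follows the line $\{\beta_0+r\sigma:r\in\mathbb R\}$ up to $r=m$, goes straight to $\theta$, returns straight to the line at $r=M$, and follows it from there.

**Theorem 3.1 (Optimal Curve).** *Under Assumption 3.1, $\theta\in\Theta_\infty(\tau)$ if and only if $\Gamma_\theta$ satisfies (2.3).*

**Proof.** Replace $(x,Y,\theta)$ by $(x/x'\sigma,\,W,\,\theta-\beta_0)$. This preserves admissibility, the order, $D$, and the convexity of the support. We may therefore assume that $\beta_0=0$, $\sigma=e$ and $Y=W$. By lower semicontinuity in $\xi$,
$$D(\alpha,\beta)=\sup_{\xi\in\mathcal X}\mathbf P\big(W\subset(\xi'\alpha,\xi'\beta)\big).\tag{3.1}$$
For $r\le m$ we have $L_{\Gamma_\theta}(-\infty,re)\le\mathbf P(\sup W<r)$, and a similar bound holds in the upper tail. Thus $\Gamma_\theta$ is tight, and sufficiency follows from Theorem 2.1.

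For necessity, we move an admissible path with $\theta(\tau)=\theta$ onto $\Gamma_\theta$. Let $\overline w(s)$ and $\underline w(s)$ be the maximum and minimum of $\xi'\theta(s)$ over $\mathcal X$. Put $\lambda=\lambda(\xi)=(\xi'\theta-m)/(M-m)$, with $\lambda=0$ if $M=m$. Define $\tilde\theta(\cdot)$ by
$$\xi'\tilde\theta(s)=\begin{cases}(1-\lambda)\min\{\overline w(s),m\}+\lambda\,\overline w(s)&s\le\tau,\\ (1-\lambda)\,\underline w(s)+\lambda\max\{\underline w(s),M\}&s\ge\tau.\end{cases}$$
This is a nondecreasing path on $\Gamma_\theta$ with $\tilde\theta(\tau)=\theta$. By (3.1) and Lemma 2.1, it is admissible if, for every $\xi\in\mathcal X$ and $s<t$, some $\zeta\in\mathcal X$ satisfies
$$\zeta'\theta(s)\le\xi'\tilde\theta(s)\qquad\text{and}\qquad\xi'\tilde\theta(t)\le\zeta'\theta(t).\tag{3.2}$$
Let $\xi_m$ and $\xi_M$ attain $m$ and $M$.

First, suppose that $s\le\tau\le t$. Monotonicity gives $\xi_m'\theta(s)\le\min\{\overline w(s),m\}$ and $\xi_M'\theta(t)\ge\max\{\underline w(t),M\}$. Hence $\zeta=(1-\lambda)\xi_m+\lambda\xi_M$ satisfies (3.2).

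Next, suppose that $s<t\le\tau$, and let $\xi_t$ attain $\overline w(t)$. If $\overline w(s)\le m$, take $\zeta=\xi_t$. Otherwise, consider $\zeta=(1-\kappa)\xi_m+\kappa\xi_t$. The value $\zeta'\theta(t)$ is at most $\xi'\tilde\theta(t)$ when $\kappa=\lambda$, and at least $\xi'\tilde\theta(t)$ when $\kappa=1$. Choose $\kappa\in[\lambda,1]$ giving equality. Then
$$\zeta'(\theta(t)-\theta(s))\ \ge\ \kappa\,\xi_t'(\theta(t)-\theta(s))\ \ge\ \lambda(\overline w(t)-\overline w(s))\ =\ \xi'(\tilde\theta(t)-\tilde\theta(s)),$$
which proves (3.2).

The case $\tau\le s<t$ follows by reversing signs and ranks. Thus $\tilde\theta(\cdot)$ is admissible, and Theorem 2.1 gives (2.3). ∎

As an example, let $Y$ be independent of $x$, equal to $\{0\}$ with probability $\kappa\in(0,1/2]$ and to $[-1,1]$ otherwise. Then $\Theta_0(1/2)$ consists of all $\theta$ with fitted values in $[-1,1]$. If the fitted values change sign, every short piece of $\Gamma_\theta$ just below $\theta$ has $D\ge\kappa$, so the length is infinite. If they do not, the nondecreasing path that gives probability $1/2$ to each of $0$ and $\theta$ is admissible. Thus $\Theta_\infty(1/2)$ is the union of two convex bodies that meet only at the origin.

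### 3.2 Missing Outcomes

Suppose now that $W$ is either a point or all of $\mathbb R$. Let the points have a continuous subdensity $g$, so that $\nu=1-\int g$ is the nonresponse rate. The worst-case bounds of Manski and BS are
$$\Theta_0(\tau)=\Big\{\theta:\int_{-\infty}^Mg\le\tau,\ \ \int_m^\infty g\le1-\tau\Big\}.$$

**Theorem 3.2 (Closed Form).** *In this model, $\theta\in\Theta_\infty(\tau)$ if and only if*
$$\int_{-\infty}^mg+\int_m^M\frac{\max_{m\le t\le w}\,(t-m)g(t)}{w-m}\,dw\ \le\ \tau\tag{3.3}$$
*and*
$$\int_M^\infty g+\int_m^M\frac{\max_{w\le t\le M}\,(M-t)g(t)}{M-w}\,dw\ \le\ 1-\tau.\tag{3.4}$$

**Proof.** Normalize as in the previous proof. Apart from $D(-\infty,+\infty)=1$, we have $D(\alpha,\beta)=\max_\xi\int_{\xi'\alpha}^{\xi'\beta}g$ for $\alpha\preceq\beta$. This expression is subadditive. Therefore lengths add over consecutive pieces of either half of the curve, and
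$$L_\Gamma(-\infty,+\infty)=\max\{1,\ L_\Gamma(-\infty,\theta)+L_\Gamma(\theta,+\infty)\}.$$
The third inequality in (2.3) is thus implied by the first two.

The ray ending at $me$ has length $\int_{-\infty}^mg$. On the segment from $me$ to $\theta$, the fitted values are $m+\lambda(w-m)$ for $w\in[m,M]$. Since $\mathcal X$ is convex, $\lambda$ takes every value in $[0,1]$. Between the points indexed by $w_1<w_2$,
$$D=\max_{0\le\lambda\le1}\int_{w_1}^{w_2}\lambda\,g(m+\lambda(w-m))\,dw.$$
Sums over partitions are at most $\int_m^M\max_\lambda\lambda g(m+\lambda(w-m))\,dw$. By uniform continuity, they converge to this integral as the mesh vanishes. Substituting $t=m+\lambda(w-m)$ identifies $L_{\Gamma_\theta}(-\infty,\theta)$ with the left side of (3.3). The upper half gives (3.4) in the same way, and Theorem 3.1 completes the proof. ∎

Both integrands on $(m,M)$ are at least $g(w)$, and replacing them by $g(w)$ gives back $\Theta_0(\tau)$. This comparison settles when the other ranks are informative.

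**Corollary 3.3 (Sharpness of Worst-Case Bounds).** *Suppose that $g>0$ and $0<\nu<\min\{\tau,1-\tau\}$. Define $q_-<q_+$ by $\int_{q_-}^\infty g=1-\tau$ and $\int_{-\infty}^{q_+}g=\tau$. Then $\Theta_\infty(\tau)=\Theta_0(\tau)$ if and only if $(t-q_-)g(t)$ is nondecreasing and $(q_+-t)g(t)$ is nonincreasing on $[q_-,q_+]$.*

**Proof.** Here $\Theta_0(\tau)=\{\theta:q_-\le m\le M\le q_+\}$. Since $p\ge2$, some $\theta$ has $(m,M)=(q_-,q_+)$. It satisfies (3.3) and (3.4) exactly when both integrands equal $g$, which is the stated monotonicity.

Conversely, suppose that the monotonicity holds and $q_-\le m<M\le q_+$. On $(m,M]$, the function $(t-m)g(t)$ is the product of the nonnegative nondecreasing functions $(t-m)/(t-q_-)$ and $(t-q_-)g(t)$. Hence the integrand in (3.3) equals $g$. The same argument applies to (3.4). ∎

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In a regression with unit error variance and one covariate supported on $[0,1]$, the quantity $M-m$ is the distance between the candidate slope and the true slope.

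**Corollary 3.4 (Normal Errors).** *Let $g=(1-\nu)\varphi$ with $0<\nu<1$.*

*(i) $\Theta_\infty(1/2)=\Theta_0(1/2)$ if and only if $\nu\le1-1/\big(2\Phi(1/\sqrt2)\big)\approx0.342$.*

*(ii) The supremum of $M-m$ over $\Theta_0(1/2)$ diverges as $\nu\uparrow1/2$. For all $\nu\le1/2$, its supremum over $\Theta_\infty(1/2)$ is at most an absolute constant $c_*\approx3.18$.*

*(iii) For $\nu=1/2$, the set $\Theta_\infty(1/2)$ is not convex.*

**Proof.** For $\nu<1/2$ we have $q_+=-q_-=q$, where $\Phi(q)=1/(2-2\nu)$. The function $(t+q)\varphi(t)$ is nondecreasing on $[-q,q]$ if and only if $2q^2\le1$. This proves (i) for $\nu<1/2$. The first claim of (ii) holds because that supremum is $2q$.

In general, $(t-m)\varphi(t)$ is unimodal on $t\ge m$, with mode $u>0$ solving $u(u-m)=1$. When $M\ge u$, inequality (3.3) reads
$$(1-\nu)\Big[\Phi(u)+\frac{\varphi(u)}u\log\{u(M-m)\}\Big]\le\frac12.$$
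It fails for fixed $m$ and large $M$. This completes (i), since $\Theta_0(1/2)=\mathbb R^p$ for $\nu\ge1/2$.

Put $R=(1-\Phi)/\varphi$. For $\nu\le1/2$, the last display implies
$$M-m\le u^{-1}\exp\{uR(u)\},\tag{3.5}$$
and (3.5) also holds when $M<u$. Because $R(u)<1/u$, the right side of (3.5) tends to zero as $u\to\infty$, and its logarithmic derivative $(1+u^2)(R(u)-1/u)$ is negative.

To bound $M-m$, we may assume by symmetry that $m+M\ge0$. Then $u(M-m)\ge-2um=2(1-u^2)$. By (3.5), $u$ is at least the smallest positive root $u_*\approx0.483$ of $2(1-u^2)=\exp\{uR(u)\}$. Hence (ii) holds with $c_*=2(1-u_*^2)/u_*$.

For $\nu=1/2$, the set contains the whole line $\{M=m\}$ and also a point with $M>m$. Midpoints of that point and points of the line have $M-m$ fixed and positive while $u\to\infty$. They eventually violate (3.5), which proves (iii). ∎

## 4 Geometry of the Identification Set

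We now drop Assumption 3.1 and ask which sets can occur. Write $x=(1,z')'$.

**Theorem 4.1 (Universality).** *Suppose that $\mathcal X$ contains an open ball $O$ of the hyperplane $\{\xi_1=1\}$, and fix $\tau\in(0,1)$. For every nonempty compact $K\subset\mathbb R^p$, there is a conditional distribution of $Y$ given $x$ such that $\Theta_\infty(\tau)=K$. It can be chosen so that $Y$ is uniformly bounded and takes at most two values given $x$. Conversely, $\Theta_\infty(\tau)$ is compact whenever $Y$ is uniformly bounded.*

The proof uses the coefficients at other ranks as auxiliary variables. We first show that interval data can impose pairwise constraints on them.

Let $S\subset(\mathbb R^p)^N$ be nonempty and compact, and let $\Xi\subset O$ be finite. Call $w=(w_1,\dots,w_N)$ *consistent with $S$* if the following hold for every $\xi\in\Xi$.

(a) For each $i$, $\ \min_{v\in S}\xi'v_i\le\xi'w_i\le\max_{v\in S}\xi'v_i$.

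(b) For each $i<j$, some $v\in S$ has $\xi'v_i\le\xi'w_i$ and $\xi'v_j\ge\xi'w_j$.

**Lemma 4.1.** *Fix an index $i_0$. There are uniformly bounded data with at most two values of $Y$ given $x$, ranks $\tau_1<\dots<\tau_N$ with $\tau_{i_0}=\tau$, and constants $c_i$ with $c_{i_0}=0$, such that:*

*(i) each $v\in S$ equals $(\theta(\tau_i)-c_ie)_{i\le N}$ for some admissible path;*

*(ii) for every admissible path, both tuples of one-sided limits $(\theta(\tau_i-)-c_ie)_{i\le N}$ and $(\theta(\tau_i+)-c_ie)_{i\le N}$ are consistent with $S$.*

**Proof.** Choose $B$ with $|\xi'v_i|<B$ for all $\xi\in\mathcal X$, $v\in S$ and $i$. Put $c_i=2B(i-i_0)$ for $0\le i\le N+1$, and $J=[c_0-1,c_{N+1}+1]$. Put $\tau_i=\tau+2\eta(i-i_0)$, where $\eta>0$ is small enough that $0<\tau_1-\eta$ and $\tau_N+\eta<1$.

For $v\in S$, let $\theta^v$ be the step path that equals $v_i+c_ie$ on $(\tau_i-\eta,\tau_i+\eta]$, equals $c_0e$ before these steps, and equals $c_{N+1}e$ after them. It is nondecreasing.

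For $\xi\in\Xi$ and an open interval $I\subset J$ with rational endpoints, let
$$\mu(\xi,I)=\min_{v\in S}\mathbf P(\xi'\theta^v(U)\in I).$$
The probability $\mathbf P(\zeta'\theta^v(U)\in I)$ is lower semicontinuous in $(\zeta,v)$ and takes finitely many values. By compactness of $S$, it is at least $\mu(\xi,I)$ for all $v\in S$ and all $\zeta$ in some neighborhood of $\xi$.

List the pairs as $(\xi_n,I_n)$, with each pair occurring infinitely often. Inductively choose disjoint closed balls $A_n\subset O\setminus\Xi$, where $A_n$ lies in the neighborhood for $(\xi_n,I_n)$ and within $1/n$ of $\xi_n$. Each ball has positive probability. Given $x\in A_n$, let $Y$ equal the closure $\bar I_n$ with probability $\mu(\xi_n,I_n)$. In all other cases, let $Y=J$.

To prove (i), draw $y=x'\theta^v(U)$. When $x\in A_n$ and $y\in I_n$, report $\bar I_n$ with probability $\mu(\xi_n,I_n)/\mathbf P(y\in I_n\mid x)$. Report $J$ otherwise. This reproduces the data, so $\theta^v$ is admissible.

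To prove (ii), take an admissible path and $\xi\in\Xi$. The balls assigned to $(\xi,I)$ converge to $\xi$, so (2.2) gives
$$\bar I\subset(\xi'\theta(s),\xi'\theta(t))\quad\Longrightarrow\quad\mu(\xi,I)\le t-s.\tag{4.1}$$
Suppose that $\xi'\theta(\tau_i+\eta/2)>c_i+\max_S\xi'v_i$. Take $I$ with left endpoint below $c_0$ and right endpoint strictly between these two numbers. Then $\mu(\xi,I)\ge\tau_i+\eta$, contradicting (4.1) with $s=0$. This argument and its mirror image prove (a) for both tuples.

Suppose that (b) fails at $i<j$ for one of the tuples $w$. Then each $v\in S$ has $\xi'v_i>\xi'w_i$ or $\xi'v_j<\xi'w_j$, with a uniform margin by compactness. Take $I$ with left endpoint slightly above $c_i+\xi'w_i$ and right endpoint slightly below $c_j+\xi'w_j$. By (a) and the choice of $B$, for every $v\in S$ the interval contains the fitted values at $\xi$ of all steps strictly between $i$ and $j$, and of at least one of the steps $i$ and $j$. Thus
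$$\mu(\xi,I)\ge2\eta(j-i)=\tau_j-\tau_i.$$
For small $\delta>0$, apply (4.1) with $(s,t)=(\tau_i-\delta,\tau_j-2\delta)$ in the case of left limits, and with $(s,t)=(\tau_i+2\delta,\tau_j+\delta)$ in the case of right limits. Either choice gives $\mu(\xi,I)\le\tau_j-\tau_i-\delta$, a contradiction. ∎

**Proof of Theorem 4.1.** We encode $K$ in a set $S$ that contains every tuple consistent with it.

Choose $d\in\mathbb R^p$ such that $\xi'd$ takes both signs on $O$, and put $\lambda_k=3^k/\sum_{l=1}^p3^l$. Let $\Xi\subset O$ consist of:

- $p-1$ linearly independent points with $\xi'd=0$;
- a point $\zeta_-$ with $\zeta_-'d<0$;
- linearly independent points $\zeta_1,\dots,\zeta_p$ with $\zeta_k'd>0$;
- the point $\zeta_0=\sum_{k=1}^p\lambda_k\zeta_k$.

Take $R>0$ with $|\zeta_k'\theta|\le R$ for all $\theta\in K$ and all $k$. Let $C$ be the Cantor set of numbers $\sum_{n\ge1}\epsilon_n3^{-pn}$ with $\epsilon_n\in\{0,1\}$. The map
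$$\psi\Big(\sum_n\epsilon_n3^{-pn}\Big)=R\Big(2\sum_n\epsilon_n2^{-n}-1\Big)$$
is continuous and nondecreasing from $C$ onto $[-R,R]$.

For $t=(t_1,\dots,t_p)\in C^p$, put $t_0=\sum_k\lambda_kt_k$. The number $t_0$ determines $t$, because $\sum_k3^kt_k$ has a ternary expansion in zeros and ones that interleaves the digits of $t_1,\dots,t_p$. Define $\alpha(t),\beta(t)\in\mathbb R^p$ by
$$\zeta_k'\alpha(t)=t_k,\qquad\zeta_k'\beta(t)=\psi(t_k),\qquad k=1,\dots,p.$$
Note that $\zeta_0'\alpha(t)=t_0$. The set $T=\{t\in C^p:\beta(t)\in K\}$ is compact, and $\beta(T)=K$. Let $S=\{v(t):t\in T\}$, where
$$v(t)=\big(t_0d,\dots,t_pd,\ \alpha(t),\ \beta(t),\ t_0d,\dots,t_pd\big),$$
and let $i_0=p+3$ be the position of $\beta(t)$.

Suppose that $w$ is consistent with $S$. Condition (a) at the points with $\xi'd=0$ shows that
$$w=(u_0d,\dots,u_pd,\ \hat\alpha,\ \hat\beta,\ \tilde u_0d,\dots,\tilde u_pd)$$
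for some scalars $u_k$ and $\tilde u_k$. Apply (b) to the entries $u_kd$ and $\tilde u_kd$. At $\zeta_1$ it gives $\tilde u_k\le t_k\le u_k$ for some $t\in T$, and at $\zeta_-$ it gives $u_k\le\tilde u_k$. Hence
$$u_k=\tilde u_k\in\{t_k:t\in T\},\qquad k=0,\dots,p.$$

For $k\ge1$, apply (b) at $\zeta_k$ to the entries $u_kd$ and $\hat\beta$. Some $t\in T$ has $t_k\le u_k$ and $\psi(t_k)\ge\zeta_k'\hat\beta$, so $\zeta_k'\hat\beta\le\psi(u_k)$. The entries $\hat\beta$ and $\tilde u_kd$ give the reverse inequality. Thus $\zeta_k'\hat\beta=\psi(u_k)$. The same argument gives $\zeta_k'\hat\alpha=u_k$ for $k=0,\dots,p$.

It follows that $u_0=\sum_k\lambda_ku_k$, where $u=(u_1,\dots,u_p)\in C^p$. But $u_0=t_0$ for some $t\in T$, and this number determines the vector. Therefore $u\in T$ and $w=v(u)\in S$.

Now take the data of Lemma 4.1. Part (i) gives $K\subset\Theta_\infty(\tau)$. By part (ii), the two tuples of limits of any admissible path equal $v(t^-)$ and $v(t^+)$ for some $t^\pm\in T$. Monotonicity gives $(t_k^+-t_k^-)d\succeq0$ for each $k$. Since $\xi'd$ changes sign, $t^+=t^-$. The path is therefore continuous at $\tau$, and $\theta(\tau)=\beta(t^-)\in K$.

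For the converse, admissible paths are uniformly bounded when $Y$ is. Helly's selection theorem, applied to the monotone functions $\zeta_k'\theta(\cdot)$, gives every sequence of such paths a pointwise convergent subsequence. The limit is admissible by Lemma 2.1 and lower semicontinuity. ∎

This construction uses atoms and intervals that vary irregularly with $x$. Neither is needed to obtain an arbitrary compact set of slopes.

**Proposition 4.2.** *Let $z$ be uniform on $[0,1]$, and let $K\subset\mathbb R$ be nonempty and compact. There are data in which $Y$ is a point or $\mathbb R$, and the points have a jointly continuous conditional subdensity $g(y,z)$, such that $\Theta_\infty(\tau)=\{(k,-k)':k\in K\}$.*

**Proof.** Take a positive continuous density $f$, with distribution function $F$, such that $F(0)=\tau$ and $f(r)>f(0)$ for $0<|r|\le1$. By rescaling the outcome, we may assume that $K\subset[-\delta,\delta]$ with $\delta\le1/2$ as small as we wish. Put $\underline f(r)=\min_{k\in K}f(r-k)$. For small $\delta$,
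$$\int_{-\infty}^{1/2}\underline f>\tau\qquad\text{and}\qquad\int_{-1/2}^\infty\underline f>1-\tau.$$
Let $\chi:[0,1]\to[0,1]$ be continuous, zero near $0$, and one on $[1/2,1]$. Define
$$g(y,z)=\chi(z)\min_{k\in K}\frac1zf\Big(\frac{y-(1-z)k}z\Big).$$
For each $k\in K$, the conditional density of $(1-z)k+zF^{-1}(U)$ dominates $g$. Hence $(k,-k)'\in\Theta_\infty(\tau)$.

Conversely, let $Q_z(s)$ be the fitted values of an admissible path. By (2.2) and Fatou's lemma, $\int_{Q_z(s)}^{Q_z(t)}g(y,z)\,dy\le t-s$ for every $z$. At $z=1$ this forces $Q_1=F^{-1}$. At $z=1/2$ it gives
$$\int_{Q_0(s)+Q_1(s)}^{Q_0(t)+Q_1(t)}\underline f\le t-s.$$
Let $u=Q_0(\tau)$. The choices $(s,t)=(0,\tau)$ and $(\tau,1)$ show that $|u|<1/2$. Since $Q_0$ is nondecreasing, the choice $(s,t)=(\tau,F(r))$ gives $\int_u^{u+r}\underline f\le\int_0^rf$ for all $r>0$. Letting $r\downarrow0$, we obtain $f(u-k)\le f(0)$ for some $k\in K$. As $|u-k|\le1$, it follows that $u=k$. ∎

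## 5 Summary

With interval outcomes, linearity at other ranks is informative about the coefficient at a given rank. The identification set is determined by the lengths of monotone curves. For location-scale data one explicit curve suffices, and for missing outcomes this gives a closed form and an exact criterion for sharpness of the worst-case bounds. The set is convex when reported intervals are never strictly nested. Without that restriction, it can be any nonempty compact set. These are population results, and we have not addressed estimation or inference.

## Appendix

## A Nonresponse That Varies with the Covariates

In Corollary 3.4, the other ranks add nothing at low nonresponse rates. This changes when nonresponse depends on both the covariates and the outcome.

Let $\mathcal X$ be convex. Let the latent outcome $y^*$ be independent of $x$, with distribution function $F$, positive $C^1$ density $f$ on $\mathbb R$, and quantiles $q_s$. A location-scale outcome reduces to this case as in Section 3. Given $(x,y^*)$, let $Y=\mathbb R$ with probability $\epsilon\,\nu(F(y^*),x)$ and $Y=\{y^*\}$ otherwise, where $\nu$ is positive and continuous on $[0,1]\times\mathcal X$. Define the convex envelope of $\nu$ in the covariates by
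$$\check\nu(s,\xi)=\sup\{\xi'k:\zeta'k\le\nu(s,\zeta)\text{ for all }\zeta\in\mathcal X\},$$
and put
$$\mathcal H(\nu)=\Big\{h:-\int_\tau^1\nu(s,\xi)\,ds\le\xi'h\le\int_0^\tau\nu(s,\xi)\,ds\ \text{ for all }\xi\in\mathcal X\Big\}.$$

**Theorem A.1 (Rare Nonresponse).** *As $\epsilon\downarrow0$, in Hausdorff distance,*
$$\frac{f(q_\tau)}\epsilon\big(\Theta_0(\tau)-q_\tau e\big)\to\mathcal H(\nu)\qquad\text{and}\qquad\frac{f(q_\tau)}\epsilon\big(\Theta_\infty(\tau)-q_\tau e\big)\to\mathcal H(\check\nu).$$

**Proof.** Let $G_\xi(r)=F(r)-\epsilon\int_0^{F(r)}\nu(u,\xi)\,du$. By Lemma 2.1, a nondecreasing path is admissible exactly when $G_\xi(\xi'\theta(s))-s$ is nonincreasing on $[0,1]$ for every $\xi$.

Write $\theta(s)=q_se+\epsilon h(s)/f(q_s)$, and set $h(0)=h(1)=0$. If $\theta(s)\in\Theta_0(s)$, then $|F(\xi'\theta(s))-s|\le\epsilon\max\nu$, so $h(s)$ stays bounded for each fixed $s$. For bounded $h(s)$, uniformly in $\xi$,
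$$G_\xi(\xi'\theta(s))-s=\epsilon\Big\{\xi'h(s)-\int_0^s\nu(u,\xi)\,du\Big\}+o(\epsilon).\tag{A.1}$$
Both proposed limits are compact and convex, with $0$ in their interiors. It therefore suffices to show that they contain all limit points, and that each interior point eventually belongs to the rescaled set. For $\Theta_0(\tau)$, both claims follow from (A.1) at $s=0,\tau,1$.

Take a limit point of the rescaled $\Theta_\infty(\tau)$ and a partition $(s_i)$ of $[0,1]$ containing $\tau$. Along a subsequence of the corresponding paths, each $h(s_i)$ converges to some $h_i$. By (A.1),
$$\xi'(h_i-h_{i-1})\le\int_{s_{i-1}}^{s_i}\nu(s,\xi)\,ds\qquad\text{for all }\xi\in\mathcal X.$$
Let $\omega$ bound the oscillation of $\nu$ in $s$ over any cell. Then $(h_i-h_{i-1})/(s_i-s_{i-1})-\omega e$ defines a linear minorant of $\nu(s,\cdot)$ throughout the $i$-th cell. The last display therefore holds with $\check\nu+\omega$ in place of $\nu$. Sum over the cells on each side of $\tau$ and let $\omega\to0$. The limit point lies in $\mathcal H(\check\nu)$.

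For the other claim, let $A$ be the set of integrals $\int_0^\tau k(s)\,ds$, where $k$ is continuous, compactly supported in $(0,\tau)$, and satisfies $\xi'k(s)<\nu(s,\xi)$ everywhere. The set $A$ is convex and is preserved by subtracting any $\delta\succeq0$. Its support function is thus infinite outside the cone generated by $\mathcal X$.

At $\xi\in\mathcal X$, the support function equals $\int_0^\tau\check\nu(s,\xi)\,ds$. To approach this value, combine nearly optimal strict minorants by a partition of unity in $s$, and cut off near the endpoints. The cutoff is allowed because $0$ is a strict minorant. Hence $A$ contains the interior of $\{h:\xi'h\le\int_0^\tau\check\nu(s,\xi)\,ds\text{ for all }\xi\}$. The same argument applies on $(\tau,1)$.

Every interior point of $\mathcal H(\check\nu)$ therefore equals $h(\tau)$ for a $C^1$ function $h$, compactly supported in $(0,1)$, with $\xi'\dot h(s)<\nu(s,\xi)$. For small $\epsilon$, the associated path is nondecreasing, and uniformly in $(s,\xi)$,
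$$\frac d{ds}G_\xi(\xi'\theta(s))=1+\epsilon\{\xi'\dot h(s)-\nu(s,\xi)\}+o(\epsilon)<1.$$
The path is thus admissible. ∎

For example, let $\tau=1/2$, let $z$ have support $[0,1]$, and let $\nu(s,z)=1+\delta+\cos(8\pi(s-z))$ with $\delta>0$. The slopes in $\mathcal H(\nu)$ fill $[-1-\delta,1+\delta]$. Since $\check\nu=\delta$ for $z\in[1/4,3/4]$, the slopes in $\mathcal H(\check\nu)$ lie in $[-2\delta,2\delta]$.
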